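# Distribution-Free Learnability in Multiple Instance Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple instance regression (MIR), each example is a bag of feature-vectors carrying the label of one unknown primary instance. The goal is an instance-level regressor that reproduces the bag-labels. Chauhan et al. [2024] proved that finding a linear regressor of small bag-loss is NP-hard, even for bags of size 2 that some linear regressor fits perfectly. We determine when linear MIR is efficiently learnable if the hypothesis may be non-linear, with no assumption on the bag distribution or on the choice of primary instances.

For bags of size 2 the hardness disappears. From $O(d^2/\varepsilon)$ bags in dimension $d$, a polynomial time algorithm learns a regressor that exactly fits a fresh bag with probability $1-\varepsilon$. For bags of size 3, learning is NP-hard with every hypothesis class. Both facts are cases of a sharp threshold. For bags of size $k$ and bounded targets, a list of $k-1$ predictions per instance attains any constant loss in polynomial time, even with noise, while doing so with $k-2$ predictions is NP-hard. Finally, when every instance has some chance of being primary, we learn lists of size $k$ containing the true instance-labels, for arbitrarily dependent bags. This size is also optimal.

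## 1 INTRODUCTION

In many regression tasks a measured value is known to belong to one of several candidates, but the responsible candidate is not recorded. Ray and Page [2001] modeled this as *multiple instance regression* (MIR). The data consists of *bags* of feature-vectors, called *instances*, and the label of a bag is that of an unknown *primary* instance in it. The learner must produce a regressor on single instances. Its *bag-loss* is the squared distance from the bag-label to the nearest prediction made on an instance of the bag.

Chauhan et al. [2024] proved a generalization bound for bags of i.i.d. instances. They also showed that it is NP-hard to find a linear regressor with bag-loss below an absolute constant, even when the bags have size 2 and a perfect linear regressor exists. They left two directions open: non-i.i.d. bags, and the computational learnability of non-linear regressors. Later algorithms avoid the hardness by restricting the data, for example to independent Gaussian instances with a uniformly random primary instance [Gupta and Saket, 2025].

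This leaves the basic PAC question unanswered. *If the true labels are linear, and the bags and primary instances are arbitrary, can any regressor of small bag-loss be learned efficiently?*

Two natural approaches fail. Filling in a table of predictions on the sampled instances says nothing about new instances. Predicting the possible labels from the whole bag does not give a regressor, because a regressor must commit to a value for $\mathbf x$ without seeing the other members of its bag. Nevertheless, for bags of size 2 the answer is yes.

**Theorem 1.1** (learning from 2-sized bags, informal). *Consider any distribution over labeled bags of size at most 2 in dimension $d$ that some linear regressor fits perfectly. Using $O((d^2+\log(1/\delta))/\varepsilon)$ bags and polynomial time, one can find, with probability $1-\delta$, an efficiently computable regressor that exactly matches the label of a fresh bag on one of its instances with probability at least $1-\varepsilon$.*

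No margin, norm or independence assumption is needed. Thus the inapproximability result of Chauhan et al. [2024] comes from requiring a linear output.

The situation changes at bag size 3. To describe it exactly, we allow the hypothesis to give a short *list* of predictions for each instance, and measure the loss of a bag by the nearest listed value.

**Theorem 1.2** (lists of size $k-1$ suffice, informal). *Let the bags have size at most $k$ and labels in $[-1,1]$. Suppose that a linear regressor with predictions in $[-1,1]$ has bag-loss at most $c\varepsilon^{12}$, for an absolute constant $c>0$. Then a hypothesis with lists of size $k-1$ and bag-loss at most $\varepsilon$ can be learned in time $d^{\mathrm{poly}(1/\varepsilon)}$.*

**Theorem 1.3** (lists of size $k-2$ do not, informal). *For every $k\ge3$ there is $c_k>0$ such that it is NP-hard to distinguish collections of $k$-sized bags fit perfectly by such a linear regressor from those on which every hypothesis with lists of size $k-2$ has bag-loss at least $c_k$.*

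Hence, assuming $\mathrm{NP}\ne\mathrm{RP}$, bounded linear MIR with bag size $k\geq 2$ is learnable in polynomial time to every constant loss **if and only if the list size is at least $k-1$**. For ordinary regressors, bag size 2 is the exact limit.

Bag-labels need not determine the instance-labels. For example, bags $\{\mathbf x,-\mathbf x\}$ cannot distinguish a linear regressor from its negation. Our last result gives the best possible list size for the instance-labels themselves. It covers the uniformly random primary instances of Chauhan et al. [2024].

**Theorem 1.4** (instance-labels from dependent bags, informal). *Fix $k$, and suppose that each instance of a bag is primary with probability at least $\alpha$. For every bag distribution one can learn, in time polynomial in $d$, $1/\alpha$ and $1/\varepsilon$, lists of size $k$ that contain the true labels of all instances of a fresh bag with probability $1-\varepsilon$. Size $k-1$ is impossible even with unlimited computation.*

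### 1.1 PREVIOUS RELATED WORK

Ray and Page [2001] proved NP-hardness of optimal linear MIR, and Chauhan et al. [2024] strengthened this to inapproximability. Both results concern linear hypotheses. Gupta and Saket [2025] give an efficient learner for Gaussian bags, and Levien [2026] analyzes EM iterations under a parametric selection rule. Sabato and Tishby [2012] bound the sample complexity of multiple instance learning for arbitrary bag distributions. We know of no earlier efficient distribution-free learner for linear MIR, even with bags of size 2. That a change of hypothesis class can remove NP-hardness goes back to Pitt and Valiant [1988]. Charikar and Pabbaraju [2023] study learning with lists in the supervised setting.

Theorem 1.1 draws on several classical ideas:

- linearizing a product of equations [Arora and Ge, 2011];
- learning by taking spans [Helmbold et al., 1992];
- bounded-degree polynomial calculus [Clegg et al., 1996], which Juba [2012] used in a learning setting;
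- solving 2-SAT by resolution and by ordering literals [Krom, 1967, Aspvall et al., 1979];
- reading solutions off the eigenvalues of multiplication maps [Auzinger and Stetter, 1988].

The new step is a rule that turns a degree-3 closure into a single consistent regressor on the whole feature space, without solving the equations.

On a finite set of instances, our list problem is a promise constraint satisfaction problem. The closest thresholds are those of Austrin et al. [2017] and Brandts et al. [2021], where the promise concerns the number of satisfied literals in a clause. Our reduction uses the standard long-code framework described by Barto et al. [2021]. Tractability of the finite decision problem at list size $k-1$ follows from the symmetric polymorphism criterion of Brakensiek et al. [2020], but this gives no predictions on unseen instances. For Theorem 1.2 we combine polynomial approximation, in the spirit of Shalev-Shwartz et al. [2011], with the Gaussian rounding of Charikar et al. [2009]. That rounding was developed for promise problems by Brakensiek et al. [2023, 2026].

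### 1.2 OVERVIEW OF PROOF TECHNIQUES

**Learning from 2-sized bags.** A labeled bag says that the unknown weight vector satisfies one of two linear equations, so the product of the two vanishes there. After about $d^2/\varepsilon$ samples, the product for a fresh bag usually lies in the span of those already seen. It therefore suffices to fit *every* bag whose product is in this span. This is a 2-SAT problem with a literal for each pair of a feature-vector and a value, and it is far too large to write down.

We close the span under degree-3 consequences. To each value $y$ for an instance $\mathbf x$ we then attach a subspace, consisting of linear equations that must hold if the label of $\mathbf x$ is not $y$. In the closed space, every 2-SAT implication becomes an inclusion between these subspaces. Predicting the value with the largest subspace then satisfies all the clauses at once.

**Learning with lists.** We divide the label range into cells and learn polynomial scores for the cells that sum to 1 at every instance. If the scores of the correct cell sum to at least 1 over a bag, then some instance gives it a score of at least $1/k$. The cell is then among that instance's top $k-1$, unless there is a $k$-way tie. Second moment constraints ensure that a small Gaussian perturbation breaks these ties.

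**Hardness.** We attach a table of instances to each vertex of a Label Cover instance. A moving-knife argument, as in the cake-cutting procedure of Dubins and Spanier [1961], shows that in any fitting table with lists of size $k-2$, a few coordinates can force many different labels into the list. These coordinates decode to a good labeling.

## 2 PRELIMINARIES

### 2.1 NOTATIONS AND PROBLEM DEFINITION

A *labeled bag* of size $k$ is a pair $(B,y)$ with $B=(\mathbf x_1,\dots,\mathbf x_k)\in(\mathbb Q^d)^k$ and $y\in\mathbb Q$. Instances may repeat, so smaller bags are included. All input numbers are *$b$-bit*, meaning that their numerators and denominators are less than $2^b$ in absolute value. The learner receives independent samples from an arbitrary distribution $\mathcal D$ over labeled bags.

An *$L$-list regressor* $H$ maps each feature-vector to a nonempty set of at most $L$ numbers. An ordinary regressor is the case $L=1$. Writing $H(B)=\bigcup_iH(\mathbf x_i)$, define

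$$\mathsf{val}_0(\mathcal D,H)=\Pr[y\notin H(B)],\qquad \mathsf{val}_2(\mathcal D,H)=\mathbb E\Big[\min_{z\in H(B)}(z-y)^2\Big].$$

For $L=1$, $\mathsf{val}_2$ is the mse bag-loss of Chauhan et al. [2024]. If the labels lie in $[-1,1]$, clipping the predictions to that interval gives $\mathsf{val}_2\le4\,\mathsf{val}_0$.

Throughout, $f^*(\mathbf x)=\langle\mathbf w,\mathbf x\rangle$ for an unknown $\mathbf w\in\mathbb R^d$. An intercept can be included as a constant feature.

- $\mathcal D$ is *realizable* if $\mathsf{val}_0(\mathcal D,f^*)=0$ for some such $f^*$.
- $\mathcal D$ is *$\eta$-admissible* if its labels lie in $[-1,1]$, and some $f^*$ with values in $[-1,1]$ on all instances in the support has $\mathsf{val}_2(\mathcal D,f^*)\le\eta$.

For a field $\mathbb F$, let $R_t$ be the space of polynomials of degree at most $t$ in the variables $\mathbf W=(W_1,\dots,W_d)$. Put

$$\ell_{\mathbf x,y}=\langle\mathbf W,\mathbf x\rangle-y\in R_1.$$

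We take $\varepsilon,\delta\in(0,1/2)$.

### 2.2 USEFUL CONCEPTS AND TOOLS

The following is the standard generalization bound for spans.

**Lemma 2.1.** *Let $T$ be a random finite subset of a $D$-dimensional vector space. Let $V$ be the span of $m\ge8(D+\ln(1/\delta))/\varepsilon$ independent copies of $T$. With probability at least $1-\delta$, $\Pr_T[T\not\subseteq V]\le\varepsilon$.*

*Proof.* Add the copies one at a time. Call a step successful if it raises the dimension, or if the span already satisfies the conclusion. Each step succeeds with conditional probability at least $\varepsilon$. By the Chernoff bound, with probability at least $1-\delta$ there are at least $m\varepsilon/2>D$ successes. They cannot all raise the dimension. □

We also use the Vapnik–Chervonenkis inequality [Anthony and Bartlett, 1999, Theorem 4.3]. Suppose a family of events induces at most $\Pi(m)$ patterns on any $m$ points. Then, except with probability $4\Pi(2m)e^{-t^2m/8}$, every event in the family has empirical frequency on $m$ samples within $t$ of its probability.

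## 3 LEARNING FROM BAGS OF SIZE TWO

**Theorem 3.1.** *Let $\mathcal D$ be a realizable distribution over bags of size 2. There is a randomized algorithm that uses $O((d^2+\log(1/\delta))/\varepsilon)$ bags and time $\mathrm{poly}(d,b,1/\varepsilon,\log(1/\delta))$, and with probability at least $1-\delta$ outputs a regressor $h$ with $\mathsf{val}_0(\mathcal D,h)\le\varepsilon$. The function $h$ can be evaluated, without error, in expected time $\mathrm{poly}(d,b)$.*

Sections 3.1 and 3.2 work over an arbitrary field $\mathbb F$.

### 3.1 CLOSED SPACES AND THE REGRESSOR

For a subspace $V\subseteq R_2$, define

$$V^+=R_2\cap\mathrm{span}\{cv: c\in R_1,\ v\in V\}\ \supseteq V.$$

Call $V$ *closed* if $V^+=V$. Iterating $V\mapsto V^+$ reaches a closed space, the *closure* of $V$, within $\dim R_2=\binom{d+2}2$ rounds. Each round is Gaussian elimination in $R_3$. If all of $V$ vanishes at a point, so does its closure, and in particular the closure does not contain $1$.

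Fix a closed $V$ with $1\notin V$. For $\mathbf x\in\mathbb F^d$ and $y\in\mathbb F$, let

$$N_0=V\cap R_1,\qquad N(\mathbf x,y)=\{c\in R_1:\ \ell_{\mathbf x,y}\,c\in V\}.$$

These are subspaces of $R_1$, and $N_0\subseteq N(\mathbf x,y)$ because $V$ is closed. Call $y$ a *candidate* for $\mathbf x$ if $N(\mathbf x,y)\ne N_0$.

**Lemma 3.2.** *If $y\ne y'$, then $N(\mathbf x,y)\cap N(\mathbf x,y')=N_0$. Moreover, all candidates for $\mathbf x$ are eigenvalues of one matrix of order at most $d+1$, computable from $V$ and $\mathbf x$ by Gaussian elimination.*

*Proof.* If $c$ lies in both spaces, then $(y'-y)c=\ell_{\mathbf x,y}c-\ell_{\mathbf x,y'}c\in V$, so $c\in N_0$.

For the second claim, consider the linear maps $A,J:R_1/N_0\to R_2/V$ induced by $c\mapsto\langle\mathbf W,\mathbf x\rangle c$ and $c\mapsto c$. They are well defined since $V$ is closed. The map $J$ is injective, so it has a left inverse $J'$. If $y$ is a candidate, then $Ac=yJc$ for some nonzero $c\in R_1/N_0$. Hence $y$ is an eigenvalue of $J'A$. □

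Order the subspaces of $R_1$ by dimension. Break ties lexicographically by their reduced row echelon bases, using any fixed order on $\mathbb F$. This gives a total order $\preceq$ that extends inclusion and does not depend on $\mathbf x$.

Define **$h_V(\mathbf x)$ to be the candidate $y$ for which $N(\mathbf x,y)$ is largest**, and set $h_V(\mathbf x)=0$ if there is no candidate. By Lemma 3.2 there are finitely many candidates and their subspaces are distinct. So $h_V$ is well defined, and for every $y\in\mathbb F$,

$$N(\mathbf x,y)\preceq N(\mathbf x,h_V(\mathbf x)).\tag{1}$$

The inequality is strict whenever $\mathbf x$ has a candidate and $y\ne h_V(\mathbf x)$.

### 3.2 FITTING ALL BAGS IN A CLOSED SPACE

The next lemma is an algebraic form of resolution.

**Lemma 3.3.** *If $\ell_{\mathbf x,y}\ell_{\mathbf x',y}\in V$ and $y'\ne y$, then $N(\mathbf x',y')\subseteq N(\mathbf x,y)$.*

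*Proof.* Let $c\in N(\mathbf x',y')$. Since $\ell_{\mathbf x',y}-\ell_{\mathbf x',y'}=y'-y$,

$$(y'-y)\,\ell_{\mathbf x,y}\,c=c\cdot\big(\ell_{\mathbf x,y}\ell_{\mathbf x',y}\big)-\ell_{\mathbf x,y}\cdot\big(\ell_{\mathbf x',y'}\,c\big).$$

Both bracketed products lie in $V$, and the left side has degree at most 2. It therefore lies in $V^+=V$. Dividing by $y'-y$ shows that $c\in N(\mathbf x,y)$. □

**Lemma 3.4.** *If $\ell_{\mathbf x,y}\ell_{\mathbf x',y}\in V$, then $h_V(\mathbf x)=y$ or $h_V(\mathbf x')=y$.*

*Proof.* We first show that one of the two instances has a candidate. We have $\ell_{\mathbf x',y}\in N(\mathbf x,y)$. If $\ell_{\mathbf x',y}\notin N_0$, then $y$ is a candidate for $\mathbf x$. Otherwise $1\in N(\mathbf x',y)\setminus N_0$, and $y$ is a candidate for $\mathbf x'$. By symmetry, assume that $\mathbf x$ has a candidate.

Suppose that neither prediction equals $y$. Applying (1) and Lemma 3.3 alternately gives

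$$N(\mathbf x,y)\prec N(\mathbf x,h_V(\mathbf x))\subseteq N(\mathbf x',y)\preceq N(\mathbf x',h_V(\mathbf x'))\subseteq N(\mathbf x,y).$$

This is impossible, because $\preceq$ extends inclusion. □

### 3.3 THE LEARNING ALGORITHM

Over $\mathbb Q$, repeated closure steps can create very large coefficients [Hakoniemi, 2021]. We avoid this by computing modulo a prime.

1. Generate a prime $p>\max\{2^{2b+1},\ d!\,2^{bd(d+1)}\}$ with $\mathrm{poly}(d,b)$ bits, and let $\mathbb F=\mathbb F_p$.
2. Draw $m=\big\lceil8\big(\binom{d+2}2+\ln(2/\delta)\big)/\varepsilon\big\rceil$ labeled bags $((\mathbf x,\mathbf x'),y)$ and reduce them modulo $p$.
3. Let $V$ be the closure of the span of their products $\ell_{\mathbf x,y}\ell_{\mathbf x',y}$.
4. For a $b$-bit vector $\mathbf x$, let $h(\mathbf x)$ be the $b$-bit rational congruent to $h_V(\mathbf x\bmod p)$, if one exists. In all other cases let $h(\mathbf x)=0$.

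*Proof of Theorem 3.1.* Consider all equations $\langle\mathbf W,\mathbf x\rangle=y$ with $b$-bit coefficients that $\mathbf w$ satisfies. After clearing denominators, they form a consistent integer system with coefficients less than $2^{b(d+1)}$ in absolute value. By Cramer's rule, it has a rational solution $\mathbf w'$ with a common denominator at most $d!\,2^{bd(d+1)}<p$. Thus $\mathbf w'$ can be reduced modulo $p$, and every product in Step 3 vanishes at the reduced point. It follows that $1\notin V$.

By Lemma 2.1, with probability at least $1-\delta/2$ over the sample, the product of a fresh bag lies in $V$ with probability at least $1-\varepsilon$. For such a bag, Lemma 3.4 gives an instance on which $h_V$ equals $y\bmod p$. Distinct $b$-bit rationals have distinct residues because $p>2^{2b+1}$. So $h$ equals $y$ on that instance.

Step 1 succeeds in polynomial time with probability at least $1-\delta/2$. Step 3 takes polynomially many operations in $\mathbb F_p$. To evaluate $h$, find the roots in $\mathbb F_p$ of the characteristic polynomial of the matrix in Lemma 3.2. This takes expected polynomial time [Rabin, 1980]. Then compute and compare the corresponding subspaces, and recover the rational by the extended Euclidean algorithm. □

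**Remark.** The same construction works online, against an adversarial realizable sequence of bags. After a mistake, add the bag's product to $V$ and take the closure. By Lemma 3.4 the dimension increases, so there are fewer than $\binom{d+2}2$ mistakes. By expanding the features, both guarantees also apply to polynomial targets of any fixed degree.

## 4 LEARNING WITH LISTS OF SIZE $k-1$

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge2$, and let $\mathcal D$ be a $c_0\varepsilon^{12}$-admissible distribution over bags of size $k$. With probability at least $1-\delta$, one can learn a $(k-1)$-list regressor $H$ with $\mathsf{val}_2(\mathcal D,H)\le\varepsilon$. Learning and evaluation take time*

$$(d+1)^{O(\varepsilon^{-3}\log(1/\varepsilon))}\cdot\mathrm{poly}(k,b,\log(1/\delta)).$$

For $k=2$ this gives an ordinary regressor that tolerates adversarial label noise. Set

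$$q=\lceil\sqrt{2/\varepsilon}\,\rceil,\quad M=\lceil56/\varepsilon\rceil,\quad\tau=\frac1{2qM},\quad\gamma=\frac1{(10q^2M)^2},\quad\zeta=\frac{\gamma^2}{5M},\quad n=\Big\lceil\frac2{\tau^2}\ln\frac2\zeta\Big\rceil.$$

Then $q\ge3$ and $n=O(\varepsilon^{-3}\log(1/\varepsilon))$. Since $\zeta\tau^2=\Theta(\varepsilon^{12})$, we may choose $c_0$ so that $c_0\varepsilon^{12}\le\zeta\tau^2/2$.

If $k>q$, it suffices to list the midpoints of $q$ equal subintervals of $[-1,1]$. Assume therefore that $k\le q$. Draw $m$ labeled bags $((\mathbf x_{1j},\dots,\mathbf x_{kj}),y_j)$, where $m$ is fixed in Section 4.4.

### 4.1 CELLS AND POLYNOMIAL SCORES

Partition $[-1,1]$ into $qM$ consecutive slots of length $4\tau$. For some residue modulo $M$, the $q$ slots whose indices have that residue contain at most $m/M$ sample labels. Set aside the bags with those labels and call the others *retained*.

The midpoints of these $q$ slots cut $[-1,1]$ into $q+1$ *cells*, each of length at most $2/q$. Every retained label is at distance at least $2\tau$ from every cut. Let $c_j$ be the cell containing $y_j$.

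Let $\Theta$ be the affine space of tuples $\theta=(P_0,\dots,P_q)$ of polynomials on $\mathbb R^d$, one for each cell, with degree at most $n$ and $\sum_cP_c\equiv1$. Its dimension is $D\le q(d+1)^n$. Let $H_\theta(\mathbf x)$ list the midpoints of the $k-1$ cells with the highest *scores* $P_c(\mathbf x)$, breaking ties by index. We say that $\theta$ *misses* a labeled bag if no instance of the bag lists the cell of its label.

### 4.2 THE SEMIDEFINITE RELAXATION

For a retained bag $j$, put $S_j=\sum_{i=1}^kP_{c_j}(\mathbf x_{ij})-1$. Let $\mathcal G$ be a possibly degenerate Gaussian distribution on $\Theta$. The *defect* $u_j$ of $\mathcal G$ on this bag is the least $u\ge0$ such that

$$\mathbb E_{\mathcal G}[P_c(\mathbf x_{ij})^2]\le\mathbb E_{\mathcal G}[P_c(\mathbf x_{ij})]+u\quad\text{for all }i,c,\tag{2}$$

$$\mathbb E_{\mathcal G}[S_j^2]\le k\big(\mathbb E_{\mathcal G}[S_j]+u\big),\tag{3}$$

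$$\sum_{i=1}^k\mathbb E_{\mathcal G}[P_{c_j}(\mathbf x_{ij})^2]\ge1-u.\tag{4}$$

**Lemma 4.2.** *With probability at least $1-e^{-m\zeta/6}$ over the sample, one can find $\mathcal G$ with $\sum_ju_j\le5\zeta m$ in time $\mathrm{poly}(m,D,b,1/\varepsilon)$.*

*Proof.* We first exhibit a good point mass. For $z\in[-1,1]$, let $p_c(z)$ be the probability that the average of $n$ independent $\pm1$ variables of mean $z$ lies in cell $c$. The $p_c$ are polynomials of degree at most $n$. They sum to 1 and take values in $[0,1]$ on $[-1,1]$. If $z$ lies in cell $c$ at distance at least $\tau$ from every cut, Hoeffding's inequality gives $p_c(z)\ge1-2e^{-n\tau^2/2}\ge1-\zeta$.

Let $\theta^*$ have $P_c(\mathbf x)=p_c(f^*(\mathbf x))$, and put $\xi_j=1-\max_iP_{c_j}(\mathbf x_{ij})\in[0,1]$. At $\theta^*$:

- Inequality (2) holds with $u=0$.
- Since $S_j\in[-\xi_j,k-1]$, we have $S_j^2-kS_j\le2k\xi_j$.
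- The sum in (4) is at least $(1-\xi_j)^2\ge1-2\xi_j$.

Hence the point mass at $\theta^*$ has $u_j\le2\xi_j$.

If a retained bag has an instance with $|f^*(\mathbf x_{ij})-y_j|\le\tau$, then $\xi_j\le\zeta$. By Markov's inequality, a random bag has no such instance with probability at most $\zeta/2$. By the Chernoff bound, with the stated probability at most $\zeta m$ sampled bags have none. Then $\sum_ju_j\le4\zeta m$ at $\theta^*$.

It remains to optimize. The scores $P_c(\mathbf x_{ij})$ are affine functions on $\Theta$. Choose a maximal subfamily $\mathbf t$ that is linearly independent together with the constant 1. All sample scores are affine in $\mathbf t$, and Gaussian elimination gives an affine map taking each value of $\mathbf t$ to a corresponding $\theta$.

Each $u_j$ is a convex piecewise linear function of the moment matrix $\mathbb E[(1,\mathbf t)(1,\mathbf t)^{\mathsf T}]$. Every positive semidefinite matrix with top-left entry 1 is the moment matrix of a Gaussian. At $\theta^*$ the coordinates of $\mathbf t$ lie in $[0,1]$, so we may restrict the trace to at most $D+2$. The ellipsoid method [Grötschel et al., 1988] minimizes $\sum_ju_j$ over this bounded convex set to additive error $\zeta m$. □

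### 4.3 ROUNDING

Let $\bar\theta$ be the mean of $\mathcal G$. Draw $\theta'\sim\mathcal G$ and put $\theta=\bar\theta+\gamma(\theta'-\bar\theta)$.

**Lemma 4.3.** *If bag $j$ is retained and $u_j\le\gamma^2$, then $\theta$ misses it with probability at most $1/M$.*

*Proof.* Write $a_-=\max\{-a,0\}$. Let $A$ be an affine function on $\Theta$ with $\mathbb E_{\mathcal G}[A^2]\le\kappa(\mathbb E_{\mathcal G}[A]+u_j)$ for some $\kappa>0$. Let $\sigma^2$ be its variance under $\mathcal G$. For a standard normal variable $g$,

$$A(\theta)=\mathbb E_{\mathcal G}[A]+\gamma\sigma g\ \ge\ \frac{\sigma^2}\kappa-\gamma\sigma|g|-u_j\ \ge\ -\frac{\kappa\gamma^2g^2}4-u_j.$$

Thus $\mathbb E[A(\theta)_-]\le(1+\kappa/4)\gamma^2$. Evaluating all scores at $\theta$, define

$$s_i=P_{c_j}(\mathbf x_{ij}),\qquad Z_i=\sum_cP_c(\mathbf x_{ij})_-,\qquad Z=(S_j)_-+\sum_iZ_i.$$

By (2), (3), $k\le q$ and $q\ge3$,

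$$\mathbb E[Z]\le\Big(1+\frac k4+\frac54k(q+1)\Big)\gamma^2\le2q^2\gamma^2.\tag{5}$$

Suppose the bag is missed. At instance $i$, the cell $c_j$ and the $k-1$ listed cells each have score at least $s_i$. All scores sum to 1, so $ks_i\le1+Z_i$, and in particular $s_i-1/k\le Z_i$. On the other hand, $\sum_i(s_i-1/k)=S_j\ge-(S_j)_-$. Together these give

$$|s_i-1/k|\le Z\quad\text{for every }i.\tag{6}$$

We show that this near-tie is unlikely. By (4), some index $i$, determined by $\mathcal G$, has $\mathbb E_{\mathcal G}[P_{c_j}(\mathbf x_{ij})^2]\ge3/(4k)$. By the triangle inequality and $k\ge2$,

$$\mathbb E_{\mathcal G}\big[(P_{c_j}(\mathbf x_{ij})-1/k)^2\big]^{1/2}\ge\sqrt{\frac3{4k}}-\frac1k\ge\frac1{7\sqrt k}.$$

So $X=s_i-1/k$ is Gaussian with $r:=\mathbb E[X^2]^{1/2}\ge\gamma/(7\sqrt k)$.

Any such Gaussian satisfies $\Pr[|X|\le t]\le4t/r$. This is trivial for $t\ge r/4$, so let $t<r/4$. If the standard deviation is at least $r/2$, the density is at most $1/r$ everywhere. Otherwise the mean is at distance at least $0.6r$ from $[-t,t]$, and the density there is at most $1/(0.6r\sqrt{2\pi e})<1/r$.

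Take $t=\gamma^{3/2}$. By (5) and (6), the probability of a miss is at most

$$\Pr[Z>t]+\Pr[|X|\le t]\le(2q^2+28\sqrt k)\sqrt\gamma\le8q^2\sqrt\gamma=\frac{0.8}M.\qquad\square$$

Sampling to polynomially many bits changes (6) by an exponentially small amount, which the slack in the last bound absorbs.

### 4.4 GENERALIZATION

*Proof of Theorem 4.1.* At most $m/M$ bags were set aside. By Lemma 4.2, at most $5\zeta m/\gamma^2=m/M$ retained bags have $u_j>\gamma^2$. With Lemma 4.3, the expected fraction of the sample missed by $\theta$ is at most $3/M$. The best of $O(\log(1/\delta))$ independent roundings misses at most a $6/M$ fraction, with probability at least $1-\delta/3$.

For each of the $M$ possible systems of cells, whether $\theta$ misses a given labeled bag is determined by the signs of at most $k(q+1)^2$ affine functions of $\theta$. Counting the faces of a hyperplane arrangement in dimension $D$, the miss events induce at most $M\cdot(O(mkq^2))^D$ patterns on $m$ bags.

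Choose $m=\mathrm{poly}(D,1/\varepsilon,\log(1/\delta))$ so that Lemma 4.2, and the Vapnik–Chervonenkis inequality with $t=1/M$, each fail with probability at most $\delta/3$. The chosen $\theta$ then misses a fresh bag with probability at most $7/M$. A missed bag has loss at most 4, and any other bag has loss at most $1/q^2$. Hence

$$\mathsf{val}_2(\mathcal D,H_\theta)\le\frac1{q^2}+\frac{28}M\le\varepsilon.\qquad\square$$

## 5 HARDNESS FOR LISTS OF SIZE $k-2$

**Theorem 5.1.** *For every $k\ge3$ there is $c_k>0$ such that the following cases are NP-hard to distinguish, for the uniform distribution $\mathcal D$ on a given collection of labeled bags of size $k$.*

- (YES Case) *$\mathcal D$ is $0$-admissible.*
- (NO Case) *Every $(k-2)$-list regressor $H$ has $\mathsf{val}_2(\mathcal D,H)\ge c_k$.*

One could distinguish the cases by running a learner and evaluating its hypothesis on all the bags. So, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time learner attains loss below $c_k$ with efficiently computable $(k-2)$-list regressors of any form.

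### 5.1 REDUCTION FROM LABEL COVER

A Label Cover instance is a biregular bipartite graph $(\mathcal U,\mathcal V,E)$ with a map $\pi_e:[N]\to[N]$ for each edge. A labeling $\lambda:\mathcal U\cup\mathcal V\to[N]$ satisfies $e=(u,v)$ if $\pi_e(\lambda(v))=\lambda(u)$.

**Theorem 5.2** ([Arora et al., 1998, Raz, 1998]). *For every $\rho>0$ there is a constant $N$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a $\rho$ fraction.*

Take $\rho=1/(2k^5)$. Let $\Lambda$ consist of the $2k-3$ multiples of $1/(k-2)$ in $[-1,1]$.

1. Form a symbol $(v,a)$ for each vertex $v\in\mathcal U\cup\mathcal V$ and each function $a:[N]\to\Lambda$.
2. For every edge $e=(u,v)$ and every $a$, identify $(u,a)$ with $(v,a\circ\pi_e)$. Give each resulting equivalence class its own standard basis vector, and write $\mathbf x_{v,a}$ for the vector of $(v,a)$.
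3. For every $v\in\mathcal V$, every $y\in\Lambda$, and all $a_1,\dots,a_k$ with $\bigcup_ia_i^{-1}(y)=[N]$, include the bag $(\mathbf x_{v,a_1},\dots,\mathbf x_{v,a_k})$ with label $y$.

Counting with multiplicity, each $v\in\mathcal V$ contributes the same number $K$ of bags, which depends only on $k$. The reduction takes polynomial time. Put $c_k=1/(8K(k-2)^2)$.

### 5.2 PROOF OF YES CASE

Let $\lambda$ satisfy all edges. Give the class of $(v,a)$ the weight $a(\lambda(v))$. This respects the identifications, and defines a linear regressor with values in $\Lambda$ on all instances. In each bag from Step 3, $\lambda(v)\in a_i^{-1}(y)$ for some $i$. The regressor predicts $y$ on that instance.

### 5.3 PROOF OF NO CASE

Suppose that a $(k-2)$-list regressor has loss below $c_k$. Round every listed value to a nearest element of $\Lambda$, obtaining $H$. A bag with $y\notin H(B)$ had loss at least $1/(4(k-2)^2)$ before rounding. So such bags form less than a $1/(2K)$ fraction. Call $v\in\mathcal V$ *good* if it contributes none of them. At least half of $\mathcal V$ is good.

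Say that $S\subseteq[N]$ *forces* $y\in\Lambda$ at a vertex $v$ if $y\in H(\mathbf x_{v,a})$ for every $a$ that equals $y$ throughout $S$. Supersets of $S$ then force $y$ as well. We use three further properties.

**(F1)** *At a good vertex, if at most $k$ sets cover $[N]$, then for each $y$ one of them forces $y$.* Otherwise each set has a function $a_i$ that equals $y$ on it and has $y\notin H(\mathbf x_{v,a_i})$. These functions, repeated if necessary, form a bag with $y\notin H(B)$.

**(F2)** *At no vertex do $k-1$ pairwise disjoint sets force $k-1$ distinct labels, one each.* Otherwise a function equal to the respective label on each set would have a list of size at least $k-1$.

**(F3)** *If $e=(u,v)$ and $S$ forces $y$ at $v$, then $\pi_e(S)$ forces $y$ at $u$.* If $a$ equals $y$ on $\pi_e(S)$, then $a\circ\pi_e$ equals $y$ on $S$, and $\mathbf x_{u,a}=\mathbf x_{v,a\circ\pi_e}$.

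**Lemma 5.3.** *At a good vertex, at least $k-1$ labels are each forced by some set of size at most $k-2$.*

*Proof.* Suppose not. Since $|\Lambda|=2k-3$, there is a set $\Lambda'$ of $k-1$ labels, none of which is forced by a set of size at most $k-2$.

We cut consecutive intervals $I_1,I_2,\dots$ from $[N]$. At each step, take the shortest initial segment of the remaining elements that forces some unassigned label of $\Lambda'$, and assign one such label to it. Each interval is nonempty, since the empty set forces no label of $\Lambda'$.

Suppose that $r\le k-2$ intervals have been cut, and let $y\in\Lambda'$ be unassigned. By minimality, no $I_j$ with its last element removed forces $y$. The set of the $r$ last elements does not force $y$ either, by the choice of $\Lambda'$. These $r+1$ sets and the uncut remainder cover $[N]$, and they number at most $k$. By (F1) the remainder forces $y$, so another interval can be cut.

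The process therefore produces $k-1$ disjoint intervals forcing distinct labels, contradicting (F2). □

For good $v$, let $T_v$ be the union of the small sets for $k-1$ such labels. Then $|T_v|\le k^2$, and $T_v$ forces at least $k-1$ labels.

Fix $u\in\mathcal U$ and consider the sets $\pi_e(T_v)$ over edges $e=(u,v)$ with $v$ good. By (F3), each forces at least $k-1$ labels at $u$. None is empty, since the lists have size at most $k-2$. No $k-1$ of them are pairwise disjoint, since we could then greedily choose distinct labels for them and contradict (F2). Let $T_u$ be the union of a maximal pairwise disjoint subfamily. Then $|T_u|\le k^3$, and $T_u$ meets every one of these sets.

Label each good $v$ by a uniformly random element of $T_v$, and each $u$ with a good neighbor by a uniformly random element of $T_u$. Label the other vertices arbitrarily. Each edge at a good vertex is satisfied with probability at least $k^{-5}$. By regularity, these are at least half of the edges. So some labeling satisfies at least a $\rho$ fraction, which is impossible in the NO case. This completes the proof of Theorem 5.1. □

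## 6 INSTANCE-LABELS FROM DEPENDENT BAGS

**Theorem 6.1.** *Let $B=(\mathbf x_1,\dots,\mathbf x_k)$ have any distribution. Let $y=f^*(\mathbf x_I)$, where $\Pr[I=i\mid B]\ge\alpha>0$ for all $i$ and $B$. In time $\mathrm{poly}\big(\binom{d+k}k,b,1/(\alpha\varepsilon\delta)\big)$ one can learn a $k$-list regressor $H$, computable within the same time bound, such that with probability at least $1-\delta$,*

$$\Pr_B\big[f^*(\mathbf x_i)\in H(\mathbf x_i)\text{ for every }i\big]\ge1-\varepsilon.$$

*For $\delta<1/k$, no algorithm achieves this with lists of size $k-1$.*

*Proof.* We linearize twice, over $\mathbb Q$. Let $Y(B)=\{f^*(\mathbf x_i):i\in[k]\}$ and

$$m_2=\Big\lceil8\Big(\tbinom{d+k}k+\ln(3/\delta)\Big)/\varepsilon\Big\rceil.$$

First let $V\subseteq R_k$ be the span of the products $\prod_i\ell_{\mathbf x_i,y}$ over a sample. By Lemma 2.1, polynomially many bags ensure, with probability $1-\delta/3$, that a fresh product lies outside $V$ with probability at most $\alpha\delta/(3m_2)$. Define

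$$\widehat Y(B)=\Big\{z\in\mathbb Q:\ \prod_i\ell_{\mathbf x_i,z}\in V\Big\}.$$

All of $V$ vanishes at $\mathbf w$, so $\widehat Y(B)\subseteq Y(B)$. Each element of $Y(B)$ is the bag-label with conditional probability at least $\alpha$. Hence $\Pr[\widehat Y(B)\ne Y(B)]\le\delta/(3m_2)$. The condition defining $\widehat Y(B)$ is a nonzero system of univariate equations of degree at most $k$. Its rational solutions can be found in polynomial time [Lenstra et al., 1982].

Next draw $m_2$ further bags. With probability at least $1-\delta/3$, we recover $Y(B)$ for all of them. Put $g_B(t)=\prod_{z\in Y(B)}(t-z)$. Let $V'\subseteq R_k$ be the span of the polynomials $g_B(\langle\mathbf W,\mathbf x_i\rangle)$ over these bags and all $i$. All of $V'$ vanishes at $\mathbf w$. By Lemma 2.1, except with a further probability $\delta/3$, all $k$ polynomials of a fresh bag lie in $V'$ with probability at least $1-\varepsilon$.

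Given $\mathbf x$, use linear algebra to look for a nonzero $g$ of degree at most $k$ with $g(\langle\mathbf W,\mathbf x\rangle)\in V'$. Let $H(\mathbf x)$ be its set of rational roots, or $\{0\}$ if there is no such $g$ or no such root. Any such $g$ satisfies $g(f^*(\mathbf x))=0$. Also $f^*(\mathbf x)$ is rational for every instance in the support, since it occurs as a label. This proves the guarantee.

For the lower bound, take a single bag consisting of the standard basis $\mathbf e_1,\dots,\mathbf e_k$, with a uniformly random primary instance. Let $\mathbf w$ be a uniformly random permutation of $(1,\dots,k)$. The data is independent of $\mathbf w$, so any list of size $k-1$ omits $f^*(\mathbf e_1)$ with probability at least $1/k$. □

## 7 CONCLUSION

We have determined the distribution-free learnability of linear MIR. With bags of size 2, a non-linear regressor can be learned in fully polynomial time, although finding a good linear one is NP-hard. With bags of size $k$ and bounded targets, exactly $k-1$ predictions per instance are needed to reach every constant bag-loss efficiently, unless $\mathrm{NP}=\mathrm{RP}$.

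Two quantitative questions remain open. The algorithm of Theorem 3.1 needs noiseless labels, and we do not know whether noise can be tolerated in time polynomial in both $d$ and $1/\varepsilon$. For $k\ge3$, we do not know whether lists of size $k-1$ can be learned in fully polynomial time, or without a bound on the range of the target.
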